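# Parameter-free Learning in Stochastically Extended Adversarial Games: A Quartic Threshold for the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stochastically Extended Adversarial (SEA) model, a parameter-free learner pays an additive term of order $\|u\|^2$ against a comparator $u$. We determine what this term becomes when several learners interact in a smooth general-sum convex game on arbitrary, possibly unbounded, convex sets. If every player must have regret at most $b\,(1+\|u\|^p)$, the best dimension-free coefficient $b$ is
$$\Theta\big(T^{\frac{4-p}{2p+4}}\big)\ \text{ for } 2\le p<4,\qquad \Theta\big((\log T)^{1/3}\big)\ \text{ for } p=4,\qquad \Theta(1)\ \text{ for } p>4 .$$
These rates are instances of one formula, which is tight for every comparator penalty $\phi$ with $\phi(\rho)/\rho^2$ nondecreasing. In particular, horizon-free regret is possible exactly when $\int^\infty \rho^3/\phi(\rho)\,d\rho<\infty$. The lower bound uses three players and holds even for centralized randomized algorithms. The matching algorithm is uncoupled and knows neither the diameters, the Lipschitz constant, the smoothness nor the number of players. Under noise and drift, its leading term is $\sqrt{\sigma^2_{1:T}+\Sigma^2_{1:T}}$ times a nearly linear function of $\|u\|$. Constraints are essential to the threshold: when every action set is a whole Euclidean space, a different algorithm attains $O((1+\|u\|^2)\log T)$.

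## 1 Introduction

In online convex optimization, a learner repeatedly picks $x_t$ from a convex set $\mathcal X$ and is charged $f_t(x_t)$. Its regret against $u\in\mathcal X$ is $\sum_{t\le T}(f_t(x_t)-f_t(u))$. In the SEA model [2, 3], each loss is drawn from a distribution chosen by an adversary. For smooth expected losses, regret is then governed by
$$\nu=\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2},$$
where $\sigma^2_{1:T}$ measures gradient noise and $\Sigma^2_{1:T}$ measures the drift of the expected gradients.

Wang, Barik, Zhao and Tan [1] introduced SEA algorithms that need neither the diameter $D$ nor the Lipschitz constant $G$. Their bounds contain $\|u\|^2$ when $G$ is known and $\|u\|^4$ when it is not. They identify the main obstacle as retaining the stability expressed by the *Regret bounded by Variation in Utilities* (RVU) property [5], and they point to its role in games. Zhao, Jacobsen, Cesa-Bianchi and Zhao [4] later reduced the penalty to $\|u\|^2$ on $\mathbb R^d$ with $G$ unknown. Their proof avoids stability by using the curvature of the learner's own losses.

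Stability cannot be avoided in this way when the environment contains other learners, because the movement of one player is drift for the others. We therefore ask:

> *Can all players of a general-sum game have fast regret bounds that depend only on their own comparators? How must these bounds grow with $\|u\|$?*

They can, and the critical growth is quartic. The exponent that turned out to be removable for one learner is the true threshold for three.

**Table 1.** Expected individual regret, with the dependence on $G$, the smoothness $L$ and the number of players hidden. The coefficient $b_T$ is defined in (2). In the second row, $\sigma_{1:T}+\mathfrak G_{1:T}$ is a cumulative gradient magnitude, which can be of order $T$ even without noise or drift.

| Result | Setting | Free of $D$ | Free of $G$ | Bound |
|---|---|---|---|---|
| CA-OONS [1] | one learner | ✓ | ✗ | $\tilde O(\Vert u\Vert\nu+\Vert u\Vert^2)$ |
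| CLA-OONS [1] | one learner | ✓ | ✓ | $\tilde O(\Vert u\Vert^2\nu+\Vert u\Vert^4+\sqrt{\sigma_{1:T}+\mathfrak G_{1:T}})$ |
| Zhao et al. [4] | one learner on $\mathbb R^d$ | ✓ | ✓ | $\tilde O(\Vert u\Vert\nu+\Vert u\Vert^2+1)$ |
| Farina et al. [7] | fixed compact game | ✗ | ✗ | $\mathrm{poly}(d,D)\log T$ |
| **Theorem 4.2** | SEA game | ✓ | ✓ | $\tilde O((1+\Vert u\Vert)\nu+b_T(1+\phi(\Vert u\Vert)))$ |
| **Corollary 4.4** | fixed game | ✓ | ✓ | $O(b_T(1+\phi(\Vert u\Vert)))$, with $b_T$ optimal |

**Main Contributions.**

1. We give an uncoupled algorithm that uses one gradient per round and knows none of $D$, $G$, $L$, $\nu$ or the number of players (Theorem 4.2). For the penalty $\phi(\rho)=\rho^4\log^2(e\rho)$, for example, its regret in a fixed game does not depend on $T$. The game need not be monotone or have an equilibrium.

2. We prove a matching lower bound for every admissible penalty and every horizon (Theorem 4.3). For a quadratic penalty the optimal rate is $T^{1/4}$. This is the classical rate of Syrgkanis et al. [5], which has been improved to polylogarithmic in finite games but cannot be improved here.

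3. We show that the obstruction comes from constraints. Without them, randomized uncoupled play achieves a quadratic penalty with a single factor $\log T$ (Theorem 4.6).

### 1.1 Related Work

The SEA model builds on gradient-variation bounds and optimistic updates [14, 15]. Comparator-adaptive and Lipschitz-adaptive learning was developed in [11, 12, 13], among others, and brought to the SEA model in [1, 4]. The parameter-free guarantees in these papers concern one learner.

In general-sum games, optimism gives regret $O(T^{1/4})$ [5]. Later work obtained polylogarithmic regret for finite games [6] and logarithmic regret for compact convex games [7, 8]. These bounds depend on the sizes of the action sets. Our upper bounds are horizon-free on compact sets as well, but we claim no priority for that special case. Our subject is the dependence on the comparator when no diameter may appear.

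On unbounded sets, constant regret is known for variationally stable games [9, 10], where an equilibrium keeps the iterates bounded. Recent tuning-free and universal methods for variational inequalities include [19, 20]. They seek a solution of the inequality, which is a different goal from individual regret in general games.

Several ingredients of our algorithm have antecedents. Taking a long optimistic step and a short update step is the learning-rate separation of Hsieh et al. [10]. The residual that we feed to the update is that of Tseng's method [16], used with a short step by Pethick et al. [17]. Slowing down a player who is doing well is the idea of cautious optimism [8]. Growing artificial balls appear in [1, 12]. Our lower bound uses the hidden-chain technique of oracle complexity [18, 22].

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup of SEA Games

There are $n$ players. Player $i$ has a closed convex set $\mathcal X_i\subseteq\mathbb R^{d_i}$ containing $0$. In round $t$, the players choose $x_t=(x_t^1,\dots,x_t^n)$ and nature chooses a distribution $\mathcal D_t$, possibly depending on the past. Losses $(f_t^1,\dots,f_t^n)$, each a function of the joint action, are drawn from $\mathcal D_t$. Player $i$ observes only $g_t^i=\nabla_i f_t^i(x_t)$, the gradient in its own action. Its regret is
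$$\mathfrak R_T^i(u)=\sum_{t=1}^T\big(f_t^i(x_t)-f_t^i(u,x_t^{-i})\big),\qquad u\in\mathcal X_i .$$

Let $F_t^i=\mathbb E_{\mathcal D_t}f_t^i$. Write $\mathbf g_t(x)=(\nabla_if_t^i(x))_i$ and $\mathbf F_t(x)=(\nabla_iF_t^i(x))_i=\mathbb E_{\mathcal D_t}\mathbf g_t(x)$, with $\mathbf F_0=0$. Noise and drift are measured by
$$\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sup_x\mathbb E_{\mathcal D_t}\|\mathbf g_t(x)-\mathbf F_t(x)\|^2,\qquad \Sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sup_x\|\mathbf F_t(x)-\mathbf F_{t-1}(x)\|^2 .$$
As in [1], the supremum in the variance lies outside the conditional expectation. For $n=1$ this is the SEA model. In a *fixed game*, the same deterministic losses are used in every round, and we write $\mathbf F$ for $\mathbf F_t$.

**Assumption 2.1 (Bounded gradients).** $\|\nabla_if_t^i(x)\|\le G$ for all $i,t,x$.

**Assumption 2.2 (Smoothness).** Each $\mathbf F_t$ is $L$-Lipschitz on $\prod_i\mathcal X_i$.

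**Assumption 2.3 (Convexity).** Each $F_t^i$ is convex in $x^i$.

Assumption 2.3 gives, for every fixed $u$,
$$\mathbb E\,\mathfrak R^i_T(u)\le\mathbb E\sum_{t=1}^T\langle g_t^i,x_t^i-u\rangle. \tag{1}$$

**Definition 2.4 (Penalty).** A *penalty* is a continuous function $\phi:[0,\infty)\to[0,\infty)$ such that $\phi(\rho)=\rho^2$ on $[0,1]$ and $\phi(\rho)/\rho^2$ is nondecreasing.

We specify penalties by their values on $[1,\infty)$. Given $\phi$, define
$$\omega(s)=\frac{\phi^{-1}(s)^2}{s},\qquad I(z)=\int_0^z\omega(s)^2\,ds,\qquad b_T=\text{the solution of }\ b^3=I(T/b). \tag{2}$$
The function $\omega$ is nonincreasing and equals $1$ on $(0,1]$. Hence $I$ is increasing and concave, and
$$z\,\omega(z)^2\le I(z)\le z. \tag{3}$$
It follows that $b_T$ is unique, that $1\le b_T\le T^{1/4}$, and that $I(T/b)\le b^3$ whenever $b\ge b_T$. Moreover, $b_T$ increases to $I(\infty)^{1/3}$, and Fubini's theorem gives
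$$I(\infty)=2+4\int_1^\infty\frac{\rho^3}{\phi(\rho)}\,d\rho. \tag{4}$$

**Notations.** Norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We put $\Gamma(\rho)=(1+\rho)\log(2+\rho)$. The letters $c,C$ denote positive universal constants. We write $C_G$ for a quantity bounded by a polynomial in $G$, and $C_*$ for one bounded by a polynomial in $n,G,L$. None of these depends on $\phi$, $T$ or the action sets.

### 2.2 Existing Results for Games

**The classical argument.** Optimistic gradient descent with step $\eta$ satisfies the RVU inequality
$$\sum_t\langle g_t,x_t-u\rangle\le \frac{C\|u\|^2}{\eta}+C\eta\sum_t\|g_t-g_{t-1}\|^2-\frac c\eta\sum_t\|x_t-x_{t-1}\|^2 .$$
Each player moves by $O(\eta G)$ per round. In a fixed game the middle term is therefore $O(\eta+\eta^3T)$, and $\eta=T^{-1/4}$ gives regret $O(T^{1/4}(1+\|u\|^2))$. This is the argument of [5], and it uses no diameter.

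**Key Challenge.** Faster rates are usually obtained by summing RVU inequalities over the players to bound the total movement. The resulting bound involves the comparators or diameters of *all* players. A player with a small comparator then pays for an opponent who travels far. We need a bound on movement that mentions no comparator, although the learner must still compete with arbitrarily distant points.

## 3 Slow-Anchor Optimistic Gradient (SAOG) for SEA Games

Our base algorithm keeps an anchor $y_t$ and plays an optimistic step away from it. The long optimistic step produces a negative regret term. The algorithm records this as profit and spends it on slowing the anchor down. We describe one player and omit its index.

For parameters $B,\ell,b>0$ and stages $j=0,1,\dots$, set
$$W_j=2^jB,\qquad \lambda_j=\max\{\ell,\,2^{-j}B\},\qquad \rho_j=\min\Big\{2^j,\ \sqrt{W_j/\ell},\ \phi^{-1}(W_j/b)\Big\},\qquad \eta_j=\frac{\rho_j^2}{2W_j}.$$

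> **Algorithm 1: SAOG**$(\phi,B,\ell,b)$
>
> **Initialize:** $y_1=0$, stage $j=0$, profit $P=0$, and a vector $g_0$ (zero unless supplied).
>
> For $t=1,2,\dots$:
> 1. Play $x_t=\Pi_{\mathcal X}(y_t-g_{t-1}/\lambda_j)$ and receive $g_t$.
> 2. Set $\delta_t=g_t-g_{t-1}$ and $h_t=\lambda_j(y_t-x_t)+\delta_t$.
> 3. Add $\pi_t=\|h_t\|^2/(2\lambda_j)-\langle h_t,y_t\rangle$ to $P$.
> 4. If $P\ge200W_j$, *close the stage*: set $y_{t+1}=y_t$, $P=0$ and $j\leftarrow j+1$.
> 5. Otherwise let $y_{t+1}$ be the projection of $y_t-\eta_jh_t$ onto the ball $\{y\in\mathbb R^d:\|y\|\le4\rho_j\}$.

The anchor need not belong to $\mathcal X$. A round costs one projection onto $\mathcal X$ and $O(d)$ further operations.

**Theorem 3.1.** *Let $B,\ell,b\ge1$. Run SAOG for at most $T$ rounds on arbitrary vectors $g_0,g_1,\dots$ of norm at most $G$. Suppose the sum of $\|\delta_t\|^2$ over all rounds but the last is at most $B^2$. Then, for every $u\in\mathcal X$,*
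$$\sum_t\langle g_t,x_t-u\rangle\le C_G\big(B\,\Gamma(\|u\|)+\ell\|u\|^2+b\,\phi(\|u\|)\big), \tag{5}$$
$$\sum_{t\ge2}\min\{1,\|x_t-x_{t-1}\|^2\}\le C_G\Big(\frac{B^2}{\ell^2}+\frac\ell b\,I(T/b)\Big). \tag{6}$$

Inequality (6) takes the place of the negative RVU term, and it contains no comparator. When the smoothness is known, SAOG is already horizon-free. The gradients may then be unbounded, as they are in bilinear games on unbounded sets.

**Theorem 3.2.** *Suppose $I(\infty)<\infty$, and consider a fixed game satisfying Assumptions 2.2 and 2.3. Let all players run SAOG with $\ell=b=B\ge2\|\mathbf F(0)\|+50L\sqrt{nI(\infty)}$. Then, for all $i$, $T$ and $u\in\mathcal X_i$,*
$$\mathfrak R_T^i(u)\le CB\sqrt{I(\infty)}\,\big(1+\phi(\|u\|)\big).$$

**Remark 3.3 (Where the fourth power comes from).** Let $Q=\sum_t\|h_t\|^2$ and ignore constants. The optimistic step contributes $-Q$ to the regret, while an anchor with step $\eta$ contributes $\|u\|^2/\eta$. The squared movement of the anchor is about $\int\eta^2\,dQ$, so $\eta=Q^{-1/2}$ is the borderline for finite movement. At that borderline the regret is $\sup_Q(\|u\|^2\sqrt Q-Q)=\|u\|^4/4$.

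## 4 Parameter-free Algorithms for SEA Games and Their Limits

### 4.1 Comparator-, Lipschitz- and Smoothness-adaptive Algorithm

A player cannot tell whether its gradients vary because of noise or because its opponents move. It responds to both by increasing a single parameter $\kappa$.

> **Algorithm 2: PF-SAOG**$(\phi,b)$
>
> **Initialize:** $\kappa=1$.
> 1. Run SAOG$(\phi,\ B=\kappa b,\ \ell=\kappa^{2/3},\ b)$.
> 2. As soon as the sum of $\|\delta_t\|^2$ over the current run exceeds $\kappa^2b^2$, double $\kappa$ and return to step 1. Use the last observed gradient as the new $g_0$.

**Proposition 4.1.** *Let $b\ge b_T$. Run PF-SAOG on arbitrary vectors of norm at most $G$. Let $V=\sum_{t\le T}\|g_t-g_{t-1}\|^2$, and let $\kappa$ be the value used in round $T$. Then $\kappa b\le\max\{b,2\sqrt V\}$, and for every $u\in\mathcal X$,*
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le C_G\big(\kappa b\,\Gamma(\|u\|)+b\,\phi(\|u\|)\log(2\kappa)\big),\qquad \sum_{t=2}^T\min\{1,\|x_t-x_{t-1}\|^2\}\le C_G\,\kappa^{2/3}b^2 .$$

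Thus the player keeps a no-regret guarantee against arbitrary opponents. Its movement grows only like $V^{1/3}$. Since this is sublinear in $V$, the feedback between the players stays bounded for every value of $L$.

**Theorem 4.2.** *Under Assumptions 2.1–2.3, let all players run PF-SAOG$(\phi,b)$ with $b\ge b_T$. Then, for all $i$ and $u\in\mathcal X_i$,*
$$\mathbb E\,\mathfrak R_T^i(u)\le C_*\Big(\nu\,(1+\|u\|)\log(2+\|u\|)+b\,\big(1+\phi(\|u\|)\big)\log(2+\nu)\Big).$$
*In a fixed game, $\nu\le\sqrt n\,G$, and so $\mathfrak R_T^i(u)\le C_*\,b\,(1+\phi(\|u\|))$.*

If $I(\infty)<\infty$, the choice $b=I(\infty)^{1/3}$ works for all horizons. Otherwise, in a fixed game, the players can restart whenever $b_t$ passes a power of two, and the bounds sum geometrically.

### 4.2 A Matching Lower Bound

The next theorem allows a single randomized algorithm to control all players. The algorithm knows $T$ and the action sets. After each round it sees the entire functions $f^i(\cdot,x_t^{-i})$ on $\mathcal X_i$, with their gradients, so implicit updates are also covered.

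**Theorem 4.3.** *Let $\phi$ be a penalty, $T\ge1$ and $b\ge1$. Suppose an algorithm guarantees*
$$\mathbb E\,\mathfrak R_T^i(u)\le b\,\big(1+\phi(\|u\|)\big)\qquad\text{for all } i \text{ and } u\in\mathcal X_i$$
*in every fixed three-player game satisfying Assumptions 2.1–2.3 with $G=1$ and $L=10$. Then $b\ge c\,b_T$. Compact action sets of dimension $O(T^4)$ suffice.*

**Corollary 4.4 (The quartic threshold).** *Fix $n\ge3$, $G\ge1$ and $L\ge10$. In fixed games, the optimal coefficient $b\ge1$ in the guarantee $b(1+\phi(\|u\|))$ is $\Theta(b_T)$, uniformly over penalties. It stays bounded as $T\to\infty$ if and only if $\int_1^\infty\rho^3/\phi(\rho)\,d\rho<\infty$. For $\phi(\rho)=\rho^p$, it is*
$$\Theta\big(T^{\frac{4-p}{2p+4}}\big)\quad(2\le p<4),\qquad\Theta\big((\log T)^{1/3}\big)\quad(p=4),\qquad\Theta(1)\quad(p>4).$$

*Proof.* Combine Theorems 4.2 and 4.3, adding dummy players if $n>3$, and use (4). For $\phi(\rho)=\rho^p$ and $z\ge1$, we have $I(z)=1+\int_1^zs^{4/p-2}ds$. Solving (2) gives the three rates. ∎

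**Remark 4.5 (The hard game).** Two *explorers* take turns uncovering a hidden chain of unit links. They pay a constant in every round until they reach its end. A chain of $m$ links is solved by a comparator of norm at most $\sqrt m$. Since they do not know the length, their regret guarantee forces them to cover about $\phi^{-1}(t/b)^2$ links by time $t$. This corresponds to speed $\omega(t/b)/b$.

Their progress sends unpredictable gradients to a *bystander*, whose action set is a box of radius one. One corner of the box is optimal in every round, so the bystander can never recover a loss. Its regret is at least of the order of the root sum of squared speeds, which is $\sqrt{I(T/b)/b}$. Requiring this to be $O(b)$ yields (2).

### 4.3 Games without Constraints

An unconstrained bystander could recover its losses by exploiting each new gradient while the others stand still. Private randomness and a common clock are enough to arrange such pauses.

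**Theorem 4.6.** *Consider fixed games with $\mathcal X_i=\mathbb R^{d_i}$ for all $i$, under Assumptions 2.1–2.3. There is a randomized uncoupled algorithm, given $n$, $G$, $L$ and $T\ge2$, such that when all players run it,*
$$\mathbb E\,\mathfrak R_T^i(u)\le\lceil\log_2T\rceil\big(208\,n^{3/2}L\|u\|^2+G^2/L\big)\qquad\text{for all } i \text{ and } u .$$

For a quadratic penalty, convex constraints therefore raise the optimal coefficient from $O(\log T)$ to $\Theta(T^{1/4})$.

## 5 Conclusions and Future Work

We have determined the trade-off between horizon and comparator for parameter-free learning in smooth convex games, for all penalties in Definition 2.4. One uncoupled algorithm attains it while adapting to noise and drift.

The lower bound uses three players, a non-monotone game and a dimension that grows with $T$. The optimal trade-offs for two players, for monotone games and in fixed dimension remain open. So do subquadratic penalties, the best dependence on $n$, $G$ and $L$, and the necessity of the logarithm in Theorem 4.6.

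## A Omitted Details of Section 3

### A.1 Auxiliary Lemmas

In this subsection $B,\ell,b>0$ and the vectors $g_t$ are arbitrary. The sequence $\rho_j$ is nondecreasing and $\lambda_j$ is nonincreasing. Their definitions give
$$\lambda_j\rho_j^2\le W_j,\qquad\eta_j\lambda_j\le\tfrac12,\qquad W_j/\rho_j\ge B. \tag{7}$$

**Lemma A.1 (One round).** *In a round $t$ of stage $j$, every $u\in\mathcal X$ satisfies*
$$\langle g_t,x_t-u\rangle\le-\pi_t+\Big[-\langle h_t,u\rangle-\frac{\|h_t\|^2}{4\lambda_j}\Big]+\frac{\|\delta_t\|^2}{\lambda_j}.$$

*Proof.* The vector $h_t-g_t=\lambda_j(y_t-g_{t-1}/\lambda_j-x_t)$ is an outward normal to $\mathcal X$ at $x_t$, so $\langle h_t-g_t,x_t-u\rangle\ge0$. Since $x_t-y_t=(\delta_t-h_t)/\lambda_j$,
$$\langle g_t,x_t-u\rangle\le\langle h_t,y_t-u\rangle+\frac{\langle h_t,\delta_t\rangle-\|h_t\|^2}{\lambda_j}.$$
Now use $\langle h_t,\delta_t\rangle\le\|h_t\|^2/4+\|\delta_t\|^2$. ∎

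Let $U_j$ consist of the rounds of stage $j$ other than its closing round. Put
$$S_j=\sum_{t\in U_j}h_t,\qquad Q_j=\sum_{t\in U_j}\|h_t\|^2,\qquad P_j=\sum_{t\in U_j}\pi_t .$$
The closing rule ensures $P_j<200W_j$.

**Lemma A.2 (One stage).** *We have $P_j\ge-64W_j$ and $\|S_j\|\le66W_j/\rho_j$. The sum of $\|y_{t+1}-y_t\|^2$ over stage $j$ is at most $264\,\lambda_j\rho_j^4/W_j$.*

*Proof.* On $U_j$, the anchor performs projected gradient descent on the ball of radius $4\rho_j$, starting inside it. For $\|v\|\le4\rho_j$, the standard bound [21] and (7) give
$$\sum_{t\in U_j}\langle h_t,y_t-v\rangle\le\frac{(8\rho_j)^2}{2\eta_j}+\frac{\eta_j}2Q_j\le64W_j+\frac{Q_j}{4\lambda_j}.$$
Substitute $\sum_{U_j}\langle h_t,y_t\rangle=Q_j/(2\lambda_j)-P_j$ and maximize over $v$ to get
$$4\rho_j\|S_j\|+\frac{Q_j}{4\lambda_j}\le64W_j+P_j\le264W_j .$$
This proves the first two claims, and also $Q_j\le1056\lambda_jW_j$. The squared movement is at most $\eta_j^2Q_j$, which gives the third claim. ∎

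**Lemma A.3 (Regret).** *Suppose the sum of $\|\delta_t\|^2$ over the run is at most $B^2$, and let $h_{\max}=\max_t\|h_t\|$. For $u\in\mathcal X$ with $\|u\|=\rho$,*
$$\sum_t\langle g_t,x_t-u\rangle\le200B+\sum_{j:\,\rho_j<\rho}\Big(66\,\frac{\rho W_j}{\rho_j}+\min\{\lambda_j\rho^2,\ h_{\max}\rho\}\Big). \tag{8}$$
*If the hypothesis holds only after omitting the last round $t'$, then (8) holds with $\|\delta_{t'}\|^2/\ell$ added. Furthermore,*
$$\sum_{j:\,\rho_j<\rho}\frac{\rho W_j}{\rho_j}\le C\big(B\,\Gamma(\rho)+\ell\rho^2+b\,\phi(\rho)\big). \tag{9}$$

*Proof.* Let $J$ be the final value of the stage counter. Stages $j<J$ are closed, and stage $J$ is open and possibly empty. Sum Lemma A.1 over the run.

Each closed stage has profit at least $200W_j$, and $\sum_{j<J}W_j=W_J-B$. By Lemma A.2,
$$-\sum_t\pi_t\le-200(W_J-B)+64W_J .$$
The terms $\|\delta_t\|^2/\lambda_j$ covered by the hypothesis sum to at most $B^2/\lambda_J\le W_J$. An omitted last term is at most $\|\delta_{t'}\|^2/\ell$.

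The bracketed terms over $U_j$ sum to at most $\rho\|S_j\|\le66\rho W_j/\rho_j$. The bracket in a closing round is at most $\min\{\lambda_j\rho^2,h_{\max}\rho\}$. If $\rho_j\ge\rho$, these two contributions total at most $67W_j$ by (7). All such stages therefore contribute at most $134W_J$. Since $64+1+134<200$, inequality (8) follows.

For (9), split the stages according to the term that attains the minimum in $\rho_j$.

- If $\rho_j=2^j<\rho$, the summand is $B\rho$. There are $O(\log(2+\rho))$ such stages.
- If $\rho_j=\sqrt{W_j/\ell}<\rho$, the summand is $\rho\sqrt{\ell W_j}\le\ell\rho^2$.
- If $\rho_j=\phi^{-1}(W_j/b)<\rho$, the summand is $\rho\sqrt{bW_j/\omega(W_j/b)}=\rho\,b\,\phi(\rho_j)/\rho_j\le b\,\phi(\rho)$.

In the last two cases, the summand grows by a factor of at least $\sqrt2$ with each increment of $j$. Those sums are thus at most $4\ell\rho^2$ and $4b\phi(\rho)$. ∎

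**Lemma A.4 (Movement sums).** *For every $\tau\in(0,\infty]$,*
$$\sum_{j:\,\lambda_j>\ell}\frac{\lambda_j\rho_j^4}{W_j}\le\sum_{j:\,\lambda_j>\ell}4^j\le\frac{4B^2}{3\ell^2},\qquad\sum_{j:\,\lambda_j=\ell,\ W_j\le\tau}\frac{\lambda_j\rho_j^4}{W_j}\le\frac{2\ell}{b}\,I(\tau/b).$$

*Proof.* If $\lambda_j>\ell$, then $2^j<B/\ell$, and (7) gives $\lambda_j\rho_j^4/W_j\le\rho_j^2\le4^j$. If $\lambda_j=\ell$, put $z=W_j/b$. Then $\rho_j^2\le z\omega(z)$, so
$$\frac{\ell\rho_j^4}{W_j}\le\frac\ell b\,z\,\omega(z)^2\le\frac{2\ell}b\int_{z/2}^z\omega(s)^2ds .$$
These intervals have disjoint interiors for different $j$. ∎

### A.2 Proof of Theorem 3.1

We first show by induction that $\operatorname{dist}(y_t,\mathcal X)\le2G/\lambda_j$ throughout stage $j$. This holds initially. It survives a change of stage because $\lambda_j$ does not increase. In an update,
$$y_t-\eta_jh_t=(1-\eta_j\lambda_j)y_t+\eta_j\lambda_jx_t-\eta_j\delta_t .$$
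By convexity, this point is within $(1-\eta_j\lambda_j)2G/\lambda_j+2\eta_jG=2G/\lambda_j$ of $\mathcal X$. Projection onto the ball scales it toward $0\in\mathcal X$, which cannot increase that distance.

Consequently $\|y_t-x_t\|\le3G/\lambda_j$, and so $h_{\max}\le5G$. By (7) and $B\ge1$, we have $h_{\max}\rho\le5G\rho W_j/\rho_j$. The last round adds at most $4G^2/\ell\le 4G^2B$. Lemma A.3 now gives (5).

For (6), Lemmas A.2 and A.4 with $\tau=T$ bound the movement of the anchor in all stages with $W_j\le T$. If $W_j>T$, then $\eta_j\le\omega(T/b)/(2b)$. By (3), all such stages together contribute at most
$$25G^2T\,\frac{\omega(T/b)^2}{4b^2}\le\frac{7G^2}{b}\,I(T/b).$$
If rounds $t$ and $t+1$ use the same value of $\lambda_j$, nonexpansiveness of the projection gives
$$\|x_{t+1}-x_t\|^2\le2\|y_{t+1}-y_t\|^2+2\|\delta_t\|^2/\ell^2. \tag{10}$$
Here $t$ is never the last round, so the final terms sum to at most $2B^2/\ell^2$. By Lemma A.4, the value of $\lambda_j$ changes at most $4B^2/(3\ell^2)$ times. Each change adds at most $1$ to the left side of (6). ∎

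### A.3 Proof of Theorem 3.2

Here $\lambda_j=B$ and $\rho_j=\phi^{-1}(2^j)$ for all $j$. By Lemmas A.2 and A.4, each anchor has total squared movement at most $528I(\infty)$. Let $\mathbf V=\sum_i\sum_{t\le T}\|\delta_t^i\|^2$. Since $x_1=0$, smoothness and (10) give
$$\mathbf V\le\|\mathbf F(0)\|^2+1056\,nL^2I(\infty)+2L^2\mathbf V/B^2 .$$
As $B\ge2L$, we obtain $\mathbf V\le2\|\mathbf F(0)\|^2+2112\,nL^2I(\infty)\le B^2$. Hence Lemma A.3 applies to every player.

Let $\rho=\|u\|$. The right side of (9) is at most $CB(1+\phi(\rho))$. The number of stages with $2^j<\phi(\rho)$ is at most $2\sqrt{\phi(\rho)}$. Applying (3) at $z=\phi(\rho)$ gives $\rho^2\le\sqrt{I(\infty)\phi(\rho)}$. The terms $\lambda_j\rho^2$ in (8) therefore sum to at most $2B\sqrt{I(\infty)}\,\phi(\rho)$. Convexity completes the proof. ∎

## B Omitted Details of Section 4.1

### B.1 Proof of Proposition 4.1

If $\kappa>1$, the preceding run had variation exceeding $(\kappa b/2)^2$. This gives $\kappa b\le\max\{b,2\sqrt V\}$.

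Theorem 3.1 applies to every run. Since $I(T/b)\le b^3$, the run with parameter $\kappa'$ has truncated squared movement at most $C_G\kappa'^{2/3}b^2$. A restart adds at most $1$. Summing over $\kappa'=1,2,4,\dots,\kappa$ proves the movement bound.

With $\rho=\|u\|$, summing (5) bounds the linearized regret by
$$C_G\big(\kappa b\,\Gamma(\rho)+\kappa^{2/3}\rho^2+b\,\phi(\rho)\log(2\kappa)\big).$$
It remains to absorb the middle term. Assume $\rho>0$ and let $z=\phi(\rho)$, so that $\rho^2=z\omega(z)$.

If $z\le T/b$, then (3) gives $\rho^4/z\le I(z)\le b^3$. Hence
$$\kappa^{2/3}\rho^2=(\kappa b\rho)^{2/3}(\rho^4/b^2)^{1/3}\le(\kappa b\rho)^{2/3}(bz)^{1/3}\le\kappa b\rho+bz .$$

If $z>T/b$, then (3) gives $\omega(z)\le\omega(T/b)\le\min\{1,b^2/\sqrt T\}$. Also $\kappa\le\max\{1,4G\sqrt T/b\}$, because $V\le4G^2T$. Hence $\kappa^{2/3}\rho^2\le\kappa z\omega(z)\le(1+4G)bz$. ∎

### B.2 Proof of Theorem 4.2

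Let $\xi_t=\mathbf g_t(x_t)-\mathbf F_t(x_t)$, with $\xi_0=0$ and $x_0=0$. Define
$$Z^2=\sum_{t=1}^T\|\xi_t\|^2+\sum_{t=1}^T\sup_x\|\mathbf F_t(x)-\mathbf F_{t-1}(x)\|^2 .$$
Since $x_t$ is chosen before the losses are drawn, $\mathbb EZ^2\le\nu^2$. The vector $g_t^i-g_{t-1}^i$ is the $i$-th block of
$$\xi_t-\xi_{t-1}+(\mathbf F_t-\mathbf F_{t-1})(x_t)+\big(\mathbf F_{t-1}(x_t)-\mathbf F_{t-1}(x_{t-1})\big).$$
The last term vanishes for $t=1$. For $t\ge2$, its $i$-th block has squared norm at most
$$\min\{4G^2,\ L^2\|x_t-x_{t-1}\|^2\}\le\max\{4G^2,L^2\}\sum_{k=1}^n\min\{1,\|x_t^k-x_{t-1}^k\|^2\}.$$

Let $\bar\kappa$ be the largest parameter used by any player in round $T$. By Proposition 4.1, the variation of every player satisfies $V^i\le8Z^2+C_*\bar\kappa^{2/3}b^2$. Apply the first claim of that proposition to a player attaining $\bar\kappa$. Either $\bar\kappa=1$, or
$$\bar\kappa^2b^2\le32Z^2+C_*\bar\kappa^{2/3}b^2 .$$
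In both cases $\bar\kappa\le C_*+8Z/b$. Proposition 4.1 then gives, on every sample path,
$$\sum_t\langle g_t^i,x_t^i-u\rangle\le C_*\big((b+Z)\,\Gamma(\|u\|)+b\,\phi(\|u\|)\log(2+Z)\big).$$
Use $\Gamma\le C(1+\phi)$, take expectations with Jensen's inequality, and apply (1). ∎

## C Omitted Details of Section 4.2

We prove Theorem 4.3 by showing that
$$I(T/b)\le Cb^3. \tag{11}$$
This suffices, because $b<b_T$ then implies $b_T^3=I(T/b_T)\le I(T/b)\le Cb^3$.

For $j\ge0$, define the deadline
$$t_j=\lceil512\,b\,\phi(2^{j/2})\rceil\le513\,b\,\phi(2^{j/2}).$$
If $t_0>T$, then $I(T/b)\le T/b\le513$, and (11) holds. Otherwise let $J$ be the largest index with $t_J\le T$. Set $N=2^J\le T$ and $K=12TN^2$.

### C.1 The Games

Write $[a]_0^w=\min\{w,\max\{a,0\}\}$.

**Action sets.** There are $N$ *links*. The action on link $k$ is a vector $x_{(k)}\in\mathbb R_+^K$ whose entries sum to at most $1$. Player 1 controls the odd links and player 2 the even links.

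For $0\le j\le J$, *group* $j$ consists of the links $k$ with $2^{j-1}<k\le2^j$. Its size $N_j$ satisfies $2^{j-1}\le N_j\le t_j$. Each link in group $j$ has $M_j=\lceil2t_j/N_j\rceil$ *cells*, of width $w_j=1/M_j$. Thus
$$2t_j\le N_jM_j\le3t_j .$$
Put
$$\Lambda^2=\sum_{j=0}^JN_jM_jw_j^2,\qquad\gamma_j=w_j/\Lambda .$$
Player 3 has one coordinate $v_{k,c}\in[-\gamma_j,\gamma_j]$ for each link $k$ in group $j$ and each cell $c\in\{1,\dots,M_j\}$. Every corner of this box has norm $1$. The total dimension is $O(T^4)$.

**Hidden parameters.** Draw indices $\theta_k\in\{1,\dots,K\}$ and signs $\epsilon_{k,c}\in\{\pm1\}$ independently and uniformly. Let $z_k$ be the $\theta_k$-th entry of $x_{(k)}$. For each $m\le N$, we define a game $\mathcal G_m$ on these same action sets.

**The explorers.** Let $s_0=1$, $s_k=[4z_k-2]_0^1$ and $r_k=s_{k-1}-z_k$. Define
$$H(r)=\max\Big\{\langle q,r\rangle-\tfrac12\|q\|^2:\ q\ge0,\ \textstyle\sum_kq_k\le1\Big\}.$$
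This function is convex and nonnegative. Its gradient is the maximizer $q$, which is the projection of $r$ onto the feasible set. The gradient is therefore $1$-Lipschitz and has norm at most $1$. A coordinate with $r_k\le0$ has $q_k=0$, and deleting it changes neither the value nor the other entries of $q$. Finally, $H(r)\ge r_k^2/2$ whenever $r_k\in[0,1]$.

For $i=1,2$, the loss in $\mathcal G_m$ is
$$f^i(x)=H\big((r_k)_{k\le m,\ k\equiv i\ (\mathrm{mod}\ 2)}\big),$$
with value $0$ if the index set is empty. The owner of link $k$ does not control $s_{k-1}$, so $f^i$ is convex in $x^i$.

**The bystander.** Let $\zeta_k=[4z_k-1]_0^1$ for $k\le m$, and $\zeta_k=0$ for all $k>m$. For a link $k$ in group $j$, set
$$\chi_k=\max_{l\ge k}\zeta_l-\max_{l>k}\zeta_l,\qquad a_{k,c}=[\chi_k-(c-1)w_j]_0^{w_j}.$$
The loss of player 3 is linear in its own action:
$$f^3(x)=-\sum_{k,c}\epsilon_{k,c}\,a_{k,c}\,v_{k,c}.$$

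**Lemma C.1.** *Each $\mathcal G_m$ satisfies Assumptions 2.1–2.3 with $G=1$ and $L=10$.*

*Proof.* Convexity was checked above, and the explorers' gradients have norm at most $1$. The bystander's gradient has norm at most $\sum_{k,c}a_{k,c}=\sum_k\chi_k\le1$.

The map $x\mapsto r$ is $5$-Lipschitz. Hence so is the pair of explorer gradients.

The map $\zeta\mapsto\chi$ is continuous and piecewise linear on $[0,1]^N$. Where the entries are distinct and positive, the nonzero rows of its Jacobian are $e_N$ and the vectors $e_k-e_{k'}$ for consecutive suffix maxima $k<k'$. Each row and each column has at most two nonzero entries, all equal to $\pm1$. So this map is $2$-Lipschitz.

The map $\chi_k\mapsto(a_{k,c})_c$ is an isometry from $[0,1]$ into $\ell_1$, and hence is $1$-Lipschitz into $\ell_2$. Since $x\mapsto\zeta$ is $4$-Lipschitz, the bystander's gradient is $8$-Lipschitz. Finally, $\sqrt{5^2+8^2}<10$. ∎

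**Lemma C.2.** *Suppose a joint action has $z_m\le1/2$ and $z_l\le1/4$ for all $l>m$. Then $\mathcal G_m$ and $\mathcal G_N$ give the same feedback at this action.*

*Proof.* For $l>m$, we have $s_{l-1}=0$. Thus $r_l\le0$ for every action of the owner of link $l$, and this coordinate can be deleted from $H$. Also, $\zeta_l=0$ in both games. ∎

### C.2 The Explorers Must Advance

Run the algorithm on all the games $\mathcal G_m$, with the same hidden parameters and the same random seed. The assumed regret guarantee holds for each value of the hidden parameters. We may therefore average it over them, using comparators that depend on them.

In the run on $\mathcal G_N$, let $\tau_k$ be the first round with $z_k>1/2$. Set $\tau_k=\infty$ if there is none, and $\tau_0=0$. Let $\mathcal E$ be the event that, for every $k$, we have $z_k\le1/4$ in all rounds $t\le\min\{\tau_{k-1},T\}$. On $\mathcal E$, the sequence $\tau_k$ is nondecreasing and its finite terms are distinct.

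**Lemma C.3.** $\Pr(\mathcal E)\ge3/4$.

*Proof.* Suppose the first violation occurs in round $t$. Let $m\ge1$ be the smallest index with $\tau_m\ge t$. The violating link $l$ has $\tau_{l-1}\ge t$, so $l>m$.

There is no violation before round $t$. Induction on $k$ therefore shows that $z_k\le1/4$ in all earlier rounds, for every $k>m$. Also $z_m\le1/2$ in those rounds. By Lemma C.2, the action in round $t$ is the same in $\mathcal G_m$ and $\mathcal G_N$.

The run on $\mathcal G_m$ is independent of $\theta_l$, and at most three entries of $x_{(l)}$ exceed $1/4$. For fixed $(t,m,l)$, that run thus has $z_l>1/4$ in round $t$ with probability at most $3/K$. A union bound gives $\Pr(\mathcal E^c)\le3TN^2/K=1/4$. ∎

**Lemma C.4.** *For every $j\le J$, we have $\Pr(\mathcal E,\ \tau_{2^j}\le t_j)\ge1/2$.*

*Proof.* Let $m=2^j$ and consider $\mathcal G_m$. Give each explorer the comparator that plays $e_{\theta_k}$ on its own links $k\le m$, and zero elsewhere. This comparator has norm at most $\sqrt m$ and loss zero against every opposing action. The explorers' expected total loss is therefore at most
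$$2b\big(1+\phi(\sqrt m)\big)\le4b\,\phi(\sqrt m)\le t_j/128 .$$

On $\mathcal E\cap\{\tau_m>t_j\}$, Lemma C.2 shows that the first $t_j$ actions in $\mathcal G_m$ and $\mathcal G_N$ agree. Each of them has $z_m\le1/2$. In such a round, let $k\le m$ be the first link with $z_k<3/4$. Then $s_{k-1}=1$ and $r_k>1/4$, so the owner of link $k$ loses at least $1/32$.

The explorers' losses are nonnegative in all rounds. Hence
$$\frac{t_j}{32}\Pr(\mathcal E,\ \tau_m>t_j)\le \frac{t_j}{128}.$$
This probability is at most $1/4$, and Lemma C.3 finishes the proof. ∎

### C.3 The Bystander Pays for Their Progress

In $\mathcal G_N$, compare player 3 with the corner $u_{k,c}=\gamma_j\epsilon_{k,c}$, where $j$ is the group of link $k$. Its regret is
$$\mathfrak R_T^3(u)=\sum_{t=1}^T\sum_{k,c}a_{k,c}(x_t)\,\big(\gamma_j-\epsilon_{k,c}v_{t,k,c}\big),$$
and every summand is nonnegative.

For each cell, keep only the first round in which $a_{k,c}>0$. Let $A_{k,c}$ be the value of $a_{k,c}$ in that round, or $0$ if there is none. Earlier feedback does not involve $\epsilon_{k,c}$. Flipping this sign therefore changes neither that round nor the action played in it. The retained term has expectation $\gamma_j\mathbb EA_{k,c}$, so
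$$\mathbb E\,\mathfrak R_T^3(u)\ge\sum_{j=0}^J\gamma_j\sum_{k\in\text{group }j}\ \sum_c\mathbb EA_{k,c}. \tag{12}$$

Suppose $\mathcal E$ holds and $\tau_{2^j}\le t_j$, and let $k$ be a link in group $j$. Then:

- $\chi_k=0$ in all rounds up to $\tau_{k-1}$;
- $\chi_k=1$ in round $\tau_k$, because $\zeta_k=1$ and all later links have $\zeta_l=0$.

So every cell of link $k$ first becomes positive during $(\tau_{k-1},\tau_k]$. These intervals are disjoint for different links. In any one round, at most one cell of link $k$ has $0<a_{k,c}<w_j$. Consequently, at most $t_j$ cells in group $j$ have $A_{k,c}<w_j$. The group has $N_jM_j\ge2t_j$ cells, so at least half of them have $A_{k,c}=w_j$.

Since $\|u\|=1$, the regret guarantee, (12) and Lemma C.4 give
$$2b\ge\mathbb E\,\mathfrak R_T^3(u)\ge\frac14\sum_{j=0}^J\gamma_jN_jM_jw_j=\frac\Lambda4 .$$
Put $Y=\sum_{j\le J}4^j/\phi(2^{j/2})$, so that $Y\ge1$. Then
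$$64b^2\ge\Lambda^2=\sum_{j=0}^J\frac{N_j}{M_j}\ge\sum_{j=0}^J\frac{N_j^2}{3t_j}\ge\frac{Y}{12\cdot513\,b}.$$
Hence $Y\le Cb^3$.

To compare $Y$ with $I(T/b)$, split the integral in (2) at the points $\phi(2^{j/2})$:
$$I\big(\phi(2^{(J+1)/2})\big)\le1+\sum_{j=0}^J4^{j+1}\int_{\phi(2^{j/2})}^\infty\frac{ds}{s^2}\le5Y .$$
Maximality of $J$ gives $T/b\le513\,\phi(2^{(J+1)/2})$. Since $I$ is increasing and concave with $I(0)=0$, we conclude that $I(T/b)\le513\cdot5Y\le Cb^3$. This proves (11), and with it Theorem 4.3. ∎

## D Omitted Details of Section 4.3

### D.1 The Algorithm

Set
$$K=\lceil\log_2T\rceil,\qquad a_k=2^{-k}G,\qquad\lambda=4L\sqrt n,\qquad\alpha=\frac1{2n},\qquad\eta=\frac{\alpha}{52K\lambda}.$$
Divide time into blocks of $2K$ rounds, numbered $0,\dots,2K-1$. Each player keeps an anchor $y$, initially $0$, and plays $y+o$. The offset $o$ is reset to $0$ at the start of each block. Write $g_k$ for the player's gradient in round $k$ of the current block.

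A player *fires* at most once per block. It fires just before round $k\in\{1,\dots,K\}$ if it has not yet fired and $\|g_{k-1}\|\ge a_k$. It then tosses a private coin. With probability $\alpha$, it sets
$$o=-\frac{a_k}{\lambda}\,\frac{g_{k-1}}{\|g_{k-1}\|}$$
for the rest of the block. Otherwise it keeps $o=0$. At the end of the block, it updates $y\leftarrow y-\eta\sum_kg_k$.

### D.2 Proof of Theorem 4.6

Fix a player and a complete block. Let $A=a_k$ if the player fires before round $k$, and $A=0$ if it never fires.

For $1\le k\le K$, the joint action changes by at most $\sqrt n\,a_k/\lambda$ between rounds $k-1$ and $k$. It does not change after round $K$. Hence
$$\|g_k-g_{k-1}\|\le a_k/4,\qquad\|g_{k'}-g_{k-1}\|\le a_k/2\quad\text{for all }k'\ge k. \tag{13}$$

**Offsets are profitable.** By (13), an offset adopted before round $k$ satisfies $\langle g_{k'},o\rangle\le-a_k^2/(2\lambda)$ for all $k'\ge k$. There are at least $K$ such rounds, and the player's coin is independent of $A$. Writing $o_k$ for the offset in round $k$, we obtain
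$$\mathbb E\sum_k\langle g_k,o_k\rangle\le-\frac{\alpha K}{2\lambda}\,\mathbb EA^2. \tag{14}$$

**Each gradient is controlled by $A$.** We claim that, in every round $k$,
$$\mathbb E\|g_k\|^2\le13\,\mathbb EA^2+2a_K^2. \tag{15}$$
If the player has not fired by round $k\le K$, then $\|g_k\|\le\frac54a_k$. This follows from (13) for $k\ge1$, and from $a_0=G$ for $k=0$. Now condition on the history through round $k$ and consider three cases.

- *The player has fired, before some round $k'\le k$.* Then $\|g_{k'-1}\|\le\frac52a_{k'}$, and (13) gives $\|g_k\|\le3A$.
- *It has not fired, and $\|g_k\|\le\frac54a_K$.* Then $\|g_k\|^2\le2a_K^2$. This covers every unfired player when $k\ge K$.
- *It has not fired, $k<K$, and $\|g_k\|>\frac54a_K$.* With conditional probability at least $1-n\alpha=1/2$, no opponent adopts a further offset in this block. The gradient then remains $g_k$ until the player fires, which happens before the first round $k'>k$ with $a_{k'}\le\|g_k\|$. On this event, $\|g_k\|\le\frac52A$. So $\|g_k\|^2$ is at most $12.5$ times the conditional expectation of $A^2$.

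This proves (15).

**Conclusion.** The anchor performs gradient descent on the block sums, so
$$\mathfrak R_T^i(u)\le\frac{\|u\|^2}{2\eta}+\sum_{\text{blocks}}\Big(\frac\eta2\Big\|\sum_kg_k\Big\|^2+\sum_k\langle g_k,o_k\rangle\Big).$$
By (14) and (15), a complete block contributes in expectation at most
$$2\eta K^2\big(13\,\mathbb EA^2+2a_K^2\big)-\frac{\alpha K}{2\lambda}\,\mathbb EA^2=4\eta K^2a_K^2 .$$
Since $a_K\le G/T$, the complete blocks contribute at most $4\eta K^2G^2$ in total. An incomplete final block contributes at most $2\eta K^2G^2$, because its offset terms are nonpositive. Therefore
$$\mathbb E\,\mathfrak R_T^i(u)\le\frac{\|u\|^2}{2\eta}+6\eta K^2G^2\le K\big(208\,n^{3/2}L\|u\|^2+G^2/L\big).\qquad∎$$
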